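# Memory, State, and Long Generations in Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory of a language can be measured by the information that the next word shares with the distant past, given the last $\tau$ words. This quantity determines how much context is needed for prediction. We ask how much state is needed for *generation*, when every Lipschitz statistic of a length-$T$ document must be reproduced. If memory decays as $\tau^{-\gamma}$ with $0<\gamma<1$, we show that the worst-case answer is $T^{1-\gamma^2+o(1)}$ bits. This is polynomially smaller than the document, and polynomially larger than the $T^{1-\gamma}$ bits of information shared by past and future. The same exponent governs the length of a context window. More generally, we determine the worst-case state for every bound on the memory curve, up to $T^{o(1)}$ factors, with no assumption of stationarity or mixing.

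## 1 Introduction

A language model can predict well and still generate text with the wrong long-term properties. Braverman et al. (2020) demonstrated this for the entropy rate, and showed how to calibrate a model to a chosen statistic of whole documents. They also proposed a measure of memory: the mutual information $I_\tau$ between the next word and the words more than $\tau$ steps back, conditioned on those in between. This paper studies a question that connects their two themes: *given the memory curve of a language, how much must a model remember in order to generate text with the right long-term properties?*

For prediction, the answer is immediate. Truncating the context to $\tau$ words costs exactly $I_\tau$ nats per word. For generation, there are two natural guesses. The optimistic guess is the area under the memory curve, which equals the average information shared by past and future. The pessimistic guess is that small errors accumulate, so that the model must keep essentially everything it has written.

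Both guesses are wrong (Table 1). Consider the decay $I_\tau\approx\tau^{-1/2}$, which Hilberg (1990) proposed for English. Past and future share about $T^{1/2}$ bits, and truncation may need a window of order $T$. The best generator needs $T^{3/4+o(1)}$ bits in the worst case.

| | $I_\tau=O(\tau^{-\gamma})$ | $\sum_\tau I_\tau\le E_0\le\sqrt T$ |
|---|---|---|
| Window for prediction with regret $\varepsilon$ | $O(\varepsilon^{-1/\gamma})$ | $O(E_0/\varepsilon)$ |
| Information across an average cut | $O(T^{1-\gamma})$ | $O(E_0)$ |
| Window for generation by truncation (this paper) | $\Theta(T)$ | $\Theta(T)$ |
| **State or window of the best generator (this paper)** | $T^{1-\gamma^2+o(1)}$ | between $\Omega(E_0^2)$ and $E_0^{2+\eta}\,\mathrm{polylog}\,T$ |

*Table 1: Worst-case costs for a fixed vocabulary and a fixed small generation error. In the last column, $E_0$ is at least a large constant and $\eta>0$ is arbitrary.*

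**Our contributions.** Let $F(n)$ bound the area under the memory curve up to gap $n$. We show that the worst-case state needed for generation is, up to $T^{o(1)}$ factors,
$$
F(T)\cdot F\!\left(\frac{T}{F(T)}\right).
$$

First, we construct binary languages that require this many bits. They spend their memory on many separate one-bit constraints, each of which is expensive to enforce.

Second, we show that this many bits suffice for *every* language with the given memory bound. This is the main result. We attach short auxiliary variables to a hierarchy of intervals, so that neighboring intervals can be generated independently once these variables are known.

Finally, we convert the generator into an autoregressive model with a sliding window of comparable size. Our results concern storage: we do not bound the time or the data needed to find these models.

## 2 Related Work

**Calibration of long generations.** Braverman et al. (2020) correct the entropy rate, or any one chosen statistic, by exponential tilting. Cao et al. (2025) give a polynomial-time procedure for entropy calibration, assuming a predictor of future entropy. In contrast, we require all Lipschitz statistics to be correct at once, and ask what this costs in state.

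**Mutual information and model size.** For stationary processes, the area under the memory curve is the excess entropy (Crutchfield and Feldman, 2003). Sharan et al. (2018) show that excess entropy $E_0$ permits prediction with average KL error $\varepsilon$ from a window of length $E_0/\varepsilon$. Closest to our question, Chen et al. (2025) show that a model's state must grow at least as fast as the mutual information it captures between two halves of a text. They note that this condition is only necessary. Scheibner et al. (2026) fit power laws with exponents between $0.5$ and $1$ to the decay of code length with context. We are not aware of an earlier sublinear upper bound on the state for generation that assumes only such a decay of memory.

**Finite-state approximation.** Our error measure is the $\bar d$-distance of Ornstein (1974). Rates for Markov approximation in this distance are known under uniform continuity and positivity assumptions on the conditional probabilities (Bressaud et al., 1999). For spin chains, exact saturation of the mutual information gives a finite-state representation (Wolf et al., 2008), and area laws give approximations that are accurate on short intervals (Dalzell and Brandão, 2019). Our guarantee covers the whole document and uses only an average information bound.

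**Common information and concentration.** The cost of generating two dependent variables from a shared state was studied by Wyner (1975), whose soft covering argument we use (see also Cuff, 2013). Our lower bound builds on the inner product extractor of Chor and Goldreich (1988).

Our upper bound owes the most to Austin (2018). He proved that a measure on a product space is mostly a mixture of concentrated measures, with the number of components controlled by the total correlation. Lemma 4.5 is a variational form of his decrement argument, and our random erasures play the role of his discarding of a few coordinates. The passage from entropy inequalities to transportation is classical (Marton, 1986; Boucheron et al., 2013). The new step is to perform the decomposition at all scales together, with every auxiliary variable local and short.

## 3 Preliminaries

Let $\Pr$ be a distribution over documents $W_{1:T}\in[M]^T$, where $M,T\ge2$. It may be a language, or the output distribution of a large model. Logarithms are natural unless indicated.

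The *memory at gap $\tau$* is
$$
I_\tau:=\frac1T\sum_{t=1}^T I(W_t;\,W_{<t-\tau}\mid W_{t-\tau:t-1}),
$$
where indices outside $\{1,\dots,T\}$ are omitted. This is the time-averaged definition of Braverman et al., applied to the predictions of $\Pr$ itself. It is nonincreasing in $\tau$.

Write $E(n):=\sum_{\tau=0}^{n-1}I_\tau$, and note that $E(n)\le E(T)$ for all $n$. Let $\kappa_c(n):=I(W_{\le c};W_{c+1:c+n})$ be the information across the cut after position $c$. The chain rule gives
$$
\sum_{c=1}^{T-1}\kappa_c(n)=T\,E(n). \tag{1}
$$

An *envelope* is a nondecreasing function $F:(0,\infty)\to[1,\infty)$ such that $F(n)/n$ is nonincreasing. Since $I_\tau$ is nonincreasing, the linear interpolation of $1+E(n)$ is always an envelope.

A *$B$-bit generator* has states $Z_t$ taking at most $2^B$ values at each time, with $Z_0$ fixed. At time $t$, it draws a word $\widehat W_t$ and a new state $Z_t$ from a distribution that depends only on $t$ and $Z_{t-1}$. This covers hidden Markov models, finite-precision recurrent networks, and Transformers with a bounded cache.

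For distributions $\mu,\nu$ on strings of equal length, let $d(\mu,\nu)$ be the minimum over couplings of the expected number of differing positions. The metric $d$ is jointly convex, and subadditive over products. A model $\widehat\Pr$ is *$\delta$-faithful* if $d(\Pr,\widehat\Pr)\le\delta T$. By Kantorovich duality, this is equivalent to
$$
\big|\mathbb E_{\Pr}f-\mathbb E_{\widehat\Pr}f\big|\le\delta
$$
for every $f$ that changes by at most $1/T$ when one word is changed. Thus a faithful model is calibrated to all such statistics, however long their range. By Fano's inequality, its entropy rate is also correct to within $O(\delta\log(M/\delta))$.

## 4 Memory and State

We first show that a generator may need much more state than the memory curve suggests, and then show that our example is essentially the worst one. All proofs appear in the appendices.

### 4.1 State amplification under generation

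Some tolerance for changed words is necessary. In total variation distance, memory gives no control over the state.

**Proposition 4.1.** *For every even $T\ge200$, there is a binary language with $E(T)\le\log2$ for which every generator within total variation distance $1/32$ has $B\ge T/16$.*

This is the familiar gap between mutual information and common information. The two halves of the document are random orthogonal vectors over $\mathbb F_2$. The example is harmless for faithfulness, because changing one word almost always repairs the constraint. To obtain an obstruction, we use many such constraints and protect each vector with an error-correcting code.

The result also applies to the *truncated model*, which samples each word from $\Pr(W_t\mid W_{t-\tau:t-1})$.

**Theorem 4.2 (State amplification).** *Let $F$ be an envelope with $F(1)=1$ and $F(T)\ge3200$. There is a distribution on $\{0,1\}^T$, with $E(n)\le806\,F(n)$ for all $n\ge1$, for which every $2^{-11}$-faithful generator has*
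$$
B\ \ge\ \frac1{256}\,F(T)\,F\!\left(\frac T{F(T)}\right).
$$
*Moreover, its truncated model is not $2^{-11}$-faithful for any $\tau\le T/8$.*

The two factors have separate origins. The memory budget allows about $F(T)$ constraints to cross the middle of the document. Each constraint involves two blocks of length about $T/F(T)$, and such a block can robustly encode about $F(T/F(T))$ bits within the budget. The generator must retain a constant fraction of all these bits.

### 4.2 Generation with a small state

**Theorem 4.3 (Faithful generation).** *Suppose $E(n)\le F(n)$ for all $n\ge1$, where $F$ is an envelope. For every $\delta\in(0,1)$ and integer $r\ge1$, there is a $\delta$-faithful generator with*
$$
B\ \le\ \left(\frac{2r\log_2T}{\delta}\right)^{O(r)}F(T)^{1+3/r}\left(F\!\left(\frac T{F(T)}\right)+\log M\right).
$$
*The constant in $O(r)$ is absolute.*

The idea is as follows. Suppose two adjacent passages each consist of $m$ independent blocks, and share much less than $m$ nats of information. Marton's transportation inequality then lets us generate them independently, at the cost of changing a small fraction of the words. We therefore take $m$ somewhat larger than $F(T)$, and reveal just enough side information to make the blocks behave as though they were independent.

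The property we need is *approximate tensorization of entropy*. A distribution $\mu$ on a finite product space satisfies $\mathrm{AT}(C)$ if, for every $\nu\ll\mu$,
$$
\mathrm{KL}(\nu\|\mu)\le C\sum_i\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid x_{-i})\,\|\,\mu(\cdot\mid x_{-i})\big).
$$
Here $x_{-i}$ denotes all coordinates except the $i$-th. A distribution with at most one coordinate satisfies $\mathrm{AT}(1)$. The next lemma collects two standard facts.

**Lemma 4.4.** *(a) A product of $\mathrm{AT}(C)$ distributions satisfies $\mathrm{AT}(C)$.*

*(b) If $\mu$ satisfies $\mathrm{AT}(C)$ and its $i$-th coordinate is a block of $b_i$ words, then for every $\nu$,*
$$
d(\nu,\mu)\le\sqrt{\tfrac C2\Big(\textstyle\sum_ib_i^2\Big)\mathrm{KL}(\nu\|\mu)}.
$$

Any distribution can be made to satisfy this property by revealing a variable that depends only weakly on individual coordinates.

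**Lemma 4.5 (Decomposition).** *Let $X=(X_i)_i$ and $G$ be finite random variables, and let $C\ge1$. There is a finite random variable $U$, generated from $(X,G)$ and fresh randomness, such that every conditional law of $X$ given $(G,U)$ satisfies $\mathrm{AT}(C)$, and*
$$
\sum_iI(X_i;U\mid X_{-i},G)\le\frac1C\,I(X;U\mid G).
$$

We call such a variable a *note*. A single note for a whole passage does not support a recursion, because conditioning on it may create far more long-range dependence than the language had. Algorithm 1 instead writes many local notes, at several resolutions. Its parameters are
$$
\rho=\frac{\delta}{3\lceil\log_2T\rceil},\qquad
\Lambda=\Big(1+\frac{er}\rho\Big)^r,\qquad
g=\Big\lceil\big(e\Lambda F(T)/\rho^2\big)^{1/r}\Big\rceil,\qquad
h=\lceil\log_gT\rceil. \tag{2}
$$
We may assume $h>r$. Otherwise $T\le g^r$, and storing the entire document meets the bound of Theorem 4.3.

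> **Algorithm 1: Writing notes**
>
> 1. Draw $\sigma$ uniformly from $\{0,\dots,g^h-1\}$. For $0\le\ell\le h$, the *level-$\ell$ nodes* are the intervals obtained by cutting $\{1,\dots,T\}$ after every position congruent to $\sigma$ modulo $g^\ell$. Level $h+1$ has one node, the whole document. The children of a node are the nodes inside it one level down.
> 2. Independently for each *resolution* $j=0,\dots,h-r$, draw $\theta_j$ uniformly from $[0,\rho]$, and mark each level-$j$ node as erased independently with probability $\theta_j$. For a node $J$ of level at least $j$, let $Y_J^j$ be the tuple of contents of the unerased level-$j$ nodes inside $J$. Each such node is one coordinate.
> 3. For $j=h-r,\dots,0$, for $\ell=j+1,\dots,j+r$, and for each level-$\ell$ node $J$:
>    - Let $G_J^j$ be all notes written so far at $J$ and its descendants.
>    - Write at $J$ the note $U_J^j$ given by Lemma 4.5 with $X=Y_J^j$, $G=G_J^j$, and $C=(1+1/r)^{\ell-j}$.

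Nodes at different levels are regarded as distinct, even if they coincide as intervals. Erasures at one resolution do not affect $Y^j_J$ at another. Information quantities are always computed with the shift and erasures held fixed.

Let $W_J$ be the text in $J$. Define the size of a note, and the dependence among a node's children, by
$$
s_J^j:=I(Y_J^j;U_J^j\mid G_J^j),\qquad
x_J:=\sum_{K\text{ child of }J}I(W_K;W_{J\setminus K}).
$$
The key estimate is that the notes at $J$ pay only for dependence *between* its children, however many blocks these children contain.

**Lemma 4.6 (Notes are short).** *For every shift $\sigma$ and every node $J$ of level at least one,*
$$
x_J+\mathbb E\sum_js_J^j\le\Lambda\,x_J,
$$
*where the expectation is over the erasures and the sum is over the notes written at $J$.*

Let $S_J^j$ be the collection of notes at $J$ and its descendants whose resolution is at least $j$. The *plan* of a node $J$ of level $\ell\ge r$ is $S_J^{\ell-r}$. The plan of the root is empty. The collection $S_J^{\ell-r-1}$ contains the plan of $J$ and the plans of all its children.

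The generator refines plans from the top down. A plan may have a long description even when it carries little information about the text, so we store only an index into a fixed codebook.

> **Algorithm 2: Generating from plans**
>
> *Preprocessing.* For each node $J$ of level $\ell>r$ and each possible value $z$ of its plan, independently draw a codebook of $N$ i.i.d. samples of $S_J^{\ell-r-1}$ conditioned on $z$.
>
> *Generate$(J,z)$*, starting at the root:
>
> 1. If $J$ has level $r$, output a sample from $\Pr(W_J\mid z)$.
> 2. Otherwise, choose a uniformly random entry of the codebook for $(J,z)$. For each child $K$, from left to right, read its plan $z_K$ from this entry and call Generate$(K,z_K)$.

Appendix A specifies $N$ and shows that some fixed choice of shift, erasures, and codebooks satisfies Theorem 4.3.

**Remark 4.1.** The generator can also be given a low cross entropy. Run it with probability $1-\delta$, and run the truncated model with window $\tau$ otherwise. The mixture is $2\delta$-faithful and uses $1+\max\{B,\tau\log_2M\}$ bits. Its KL divergence from $\Pr$ is at most $I_\tau+\log(1/\delta)/T$ per word, because it dominates $\delta$ times the truncated model.

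## 5 Memory and Context Windows

The generator above has a hidden state, whereas the state of an autoregressive model is a function of the visible text. This distinction costs little, because a generator can afford to write its state into the document. We say that a model has *window $w$* if its next-word distribution depends only on the position and the preceding $w$ words.

**Lemma 5.1.** *Let $\delta\in(0,1)$ and let $B$ be a positive integer. If there is a $\delta$-faithful $B$-bit generator, then there is a $2\delta$-faithful model with window $2\lceil B/\delta\rceil$. Conversely, a model with window $w$ is a generator with $w\log_2M$ bits.*

Combining the lemma with Section 4 gives the entries of Table 1. In both corollaries, $M\ge2$ and $0<\delta\le2^{-11}$ are fixed.

**Corollary 5.2 (Power-law memory).** *Fix $\gamma\in(0,1)$ and $A\ge806$. Over distributions on $[M]^T$ with $I_\tau\le A(\tau+1)^{-\gamma}$ for all $\tau$, the worst-case number of bits needed by a $\delta$-faithful generator is*
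$$
T^{1-\gamma^2+o(1)}.
$$
*The worst-case window needed by a $\delta$-faithful model is also $T^{1-\gamma^2+o(1)}$.*

**Corollary 5.3 (Bounded total memory).** *Fix $\eta>0$, and let $E_0$ and $T$ exceed a sufficiently large absolute constant. Over distributions on $[M]^T$ with $\sum_\tau I_\tau\le E_0$, the worst-case state and window needed for $\delta$-faithfulness are both*
$$
\Omega\big(\min\{E_0^2,T\}\big)\qquad\text{and at most}\qquad E_0^{2+\eta}(\log T)^{O_\eta(1)}.
$$

Among models with a given window, the truncated model minimizes the cross entropy. It also has the correct marginals on each window together with the next word, so its entropy rate equals its cross entropy. By Theorem 4.2, it can nevertheless be unfaithful at window $T/8$, while another model is faithful at window $T^{1-\gamma^2+o(1)}$. Exact minimization of the next-word loss can thus waste a polynomial factor in context length, even with perfect entropy calibration.

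## 6 Conclusion

We have shown that the memory curve of a language controls the state needed to generate it, through the quantity $F(T)F(T/F(T))$. For power-law memory, the resulting exponent is $1-\gamma^2$.

Several questions remain open. We do not know whether bounded total memory permits a state size independent of $T$. Our hard languages are not stationary, and our generators may use their position, so the corresponding problem for stationary languages and time-homogeneous models is not settled here. Finally, it would be valuable to find a training objective that learns plans like those of Algorithm 1 efficiently.

## References

- T. Austin. Measure concentration and the weak Pinsker property. *Publications mathématiques de l'IHÉS*, 2018. arXiv:1705.00302.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020. arXiv:1906.05664.
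- X. Bressaud, R. Fernández, and A. Galves. Speed of $\bar d$-convergence for Markov approximations of chains with complete connections. *Stochastic Processes and their Applications*, 1999.
- S. Cao, G. Valiant, and P. Liang. On the entropy calibration of language models. *NeurIPS*, 2025. arXiv:2511.11966.
- Z. Chen, O. Mayné i Comas, Z. Jin, D. Luo, and M. Soljačić. L²M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725, 2025.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.
- J. Crutchfield and D. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos*, 2003.
- P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 2013.
- A. Dalzell and F. Brandão. Locally accurate MPS approximations for ground states of one-dimensional gapped local Hamiltonians. *Quantum*, 2019.
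- W. Hilberg. Der bekannte Grenzwert der redundanzfreien Information in Texten – eine Fehlinterpretation der Shannonschen Experimente? *Frequenz*, 1990.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.
- D. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press, 1974.
- C. Scheibner, L. M. Smith, and W. Bialek. Correlation structures in English through the lens of large language models. arXiv:2612.37392, 2026.
- V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- M. Wolf, F. Verstraete, M. Hastings, and J. I. Cirac. Area laws in quantum systems: Mutual information and correlations. *Physical Review Letters*, 2008.
- A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## A Proofs for Section 4

### A.1 Lower bounds

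An *orthogonal pair* is a uniform sample from $\{(x,y)\in\mathbb F_2^k\times\mathbb F_2^k:\langle x,y\rangle=0\}$. This set contains at least half of all pairs. Hence an orthogonal pair has entropy at least $2k-1$ bits, and any two complementary subsets of its $2k$ coordinates share at most one bit of information.

**Lemma A.1.** *Let $k\ge100$, and let $(X_i,Y_i)_{i=1}^m$ be independent orthogonal pairs. Let $\widehat X,\widehat Y\in(\mathbb F_2^k)^m$ be conditionally independent given a variable $Z$ with at most $2^B$ values. Suppose that under some coupling,*
$$
\eta:=\frac1m\sum_i\mathbb P\big[(\widehat X_i,\widehat Y_i)\ne(X_i,Y_i)\big]\le\frac1{32}.
$$
*Then $B\ge mk/8$.*

*Proof.* Entropies in this proof are in bits. Fano's inequality, applied to each pair, gives $H(X,Y\mid\widehat X,\widehat Y)\le m(1+2k\eta)$. Therefore $H(\widehat X,\widehat Y\mid Z)\ge m(2k-2-2k\eta)-B$. By subadditivity,
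$$
\frac1m\sum_i\big[2k-H(\widehat X_i\mid Z)-H(\widehat Y_i\mid Z)\big]\le2+2k\eta+\frac Bm. \tag{3}
$$

For a distribution $p$ on $\mathbb F_2^k$, call $x$ *heavy* if $p(x)>2^{-3k/4}$, and let $w$ be the mass of the heavy points. There are at most $2^{3k/4}$ of them, so $H(p)\le1+k-wk/4$. Equivalently,
$$
w\le\frac4k\big(k-H(p)+1\big).
$$
The restriction of $p$ to the other points has Euclidean norm at most $2^{-3k/8}$. The matrix $\big((-1)^{\langle x,y\rangle}\big)_{x,y}$ has operator norm $2^{k/2}$. So independent samples from $p$ and $p'$ satisfy
$$
\mathbb E(-1)^{\langle x,y\rangle}\le2^{-k/4}+\frac4k\big(2k-H(p)-H(p')+2\big).
$$

Apply this to $\widehat X_i,\widehat Y_i$ given $Z$, and average using (3):
$$
1-2\eta\le\frac1m\sum_i\mathbb E(-1)^{\langle\widehat X_i,\widehat Y_i\rangle}\le2^{-k/4}+\frac{16}k+8\eta+\frac{4B}{mk}.
$$
Since $2^{-k/4}+16/k+10\eta<1/2$, the claim follows. ∎

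*Proof (of Proposition 4.1).* Let the document be one orthogonal pair with $k=T/2$. Then $E(T)\le\log2$ by (1). Apply Lemma A.1 with $m=1$, a maximal coupling, and $Z=Z_{T/2}$. ∎

*Proof (of Theorem 4.2).* Set
$$
L=\frac T{F(T)},\qquad m=\Big\lfloor\frac{F(T)}{1600}\Big\rfloor,\qquad k=100\lceil F(L)\rceil,\qquad q=\Big\lfloor\frac T{8mk}\Big\rfloor,\qquad b=4kq.
$$
Since $F(n)\le n$ for $n\ge1$, we have $L\ge1$ and $k\le200F(L)\le200L$. Thus $8mk\le T$. It follows that $q\ge1$, that $2mb\le T\le16mkq$, and that $b\ge T/(4m)\ge L$.

A Hamming ball of radius $k/2$ in $\{0,1\}^{4k}$ has at most $2^{3k}$ points. A greedy choice therefore gives $2^k$ codewords at pairwise distance greater than $k/2$. Repeat each code bit $q$ times consecutively. This yields an encoding $\mathrm{enc}:\mathbb F_2^k\to\{0,1\}^b$ with distance greater than $kq/2$.

For independent orthogonal pairs $(X_i,Y_i)$, let the document be
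$$
\mathrm{enc}(X_1)\cdots\mathrm{enc}(X_m)\ \mathrm{enc}(Y_1)\cdots\mathrm{enc}(Y_m),
$$
padded with zeros to length $T$.

*Memory.* Fix a cut $c$ and $n\le T$. By independence, $\kappa_c(n)$ is a sum of contributions from the $m$ pairs.

Consider a pair with neither block split by the cut. It contributes at most $\log2$, and contributes nothing unless one of its blocks meets the window $\{c+1,\dots,c+n\}$. At most $n/b+2$ blocks meet this window.

At most one pair has a split block. Its contribution is bounded by the entropy of its part of the window, which is at most $\min\{2k,\,n/q+2\}$ bits. Using $b\ge L$,
$$
\kappa_c(n)\le\frac nL+4+4k\min\Big\{1,\frac nL\Big\}.
$$
The envelope properties give $n/L=nF(T)/T\le F(n)$ and $F(L)\min\{1,n/L\}\le F(n)$. Hence $\kappa_c(n)\le806F(n)$, and (1) gives the bound on $E(n)$. The case $n>T$ follows from $E(n)\le E(T)$.

*State.* Couple a $2^{-11}$-faithful generator optimally with the language. Decode each generated block to a nearest codeword, obtaining $\widehat X_i$ and $\widehat Y_i$. An incorrectly decoded block contains more than $kq/4$ mismatches. So the expected number of such blocks is at most $2^{-11}T/(kq/4)\le m/32$.

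The vectors $\widehat X$ and $\widehat Y$ are independent given $Z_{mb}$. Lemma A.1 gives $B\ge mk/8$. Since $m\ge F(T)/3200$ and $k\ge100F(L)$, this is the stated bound.

*Truncation.* Since $m\ge2$, the two blocks of each pair are separated by $(m-1)b\ge T/8$ positions. If $\tau\le T/8$, no interval of length $\tau+1$ meets both. The parts of such an interval on the two sides of the cut $mb$ are therefore independent.

By induction on $t$, the truncated model has the correct marginals on these intervals, so it never encounters a context of probability zero. Its predictions after position $mb$ thus ignore all words up to $mb$. It generates the two sides independently, and Lemma A.1 with $B=0$ shows that it is not $2^{-11}$-faithful. ∎

### A.2 Tools for the upper bound

*Proof (of Lemma 4.4).* (a) Let $\mu=\bigotimes_a\mu_a$ and $X\sim\nu$. The inequality $H(X)\ge\sum_aH(X_a\mid X_{-a})$ gives
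$$
\mathrm{KL}(\nu\|\mu)\le\sum_a\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid X_{-a})\,\|\,\mu_a\big).
$$
Now apply $\mathrm{AT}(C)$ to each term.

(b) We use Herbst's argument. Let $f$ be $1$-Lipschitz in Hamming distance, and let $\psi(u)=\log\mathbb E_\mu e^{uf}$. For $u>0$, let $\mu_u\propto e^{uf}\mu$.

With $x_{-i}$ fixed, $f$ ranges over an interval of length at most $b_i$, so its variance under any tilt is at most $b_i^2/4$. The divergence between the corresponding conditionals of $\mu_u$ and $\mu$ is therefore at most $\int_0^ut\,b_i^2/4\,dt=u^2b_i^2/8$.

Put $v=C\sum_ib_i^2/8$. Then $\mathrm{AT}(C)$ gives
$$
u\psi'(u)-\psi(u)=\mathrm{KL}(\mu_u\|\mu)\le vu^2.
$$
Integrating $(\psi(u)/u)'\le v$ yields $\psi(u)\le u\,\mathbb E_\mu f+vu^2$. By the Gibbs variational principle,
$$
\mathbb E_\nu f-\mathbb E_\mu f\le\frac{\mathrm{KL}(\nu\|\mu)}u+vu.
$$
Optimize over $u$ and apply Kantorovich duality. ∎

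*Proof (of Lemma 4.5).* It suffices to treat each value of $G$ separately. Let $\mu$ be the conditional law of $X$, and define
$$
\Gamma(\nu)=H_\nu(X)-C\sum_iH_\nu(X_i\mid X_{-i}).
$$
Among finite mixtures $\mu=\sum_up_u\mu_u$ with positive weights, choose one minimizing $\sum_up_u\Gamma(\mu_u)$. A minimizer exists because the graph of $\Gamma$ is a compact subset of a Euclidean space, and so has compact convex hull. Let $U$ be the mixture label.

Comparison with the trivial mixture gives
$$
0\le\Gamma(\mu)-\sum_up_u\Gamma(\mu_u)=I(X;U)-C\sum_iI(X_i;U\mid X_{-i}),
$$
which is the required inequality.

Next fix $u$ and $\nu\ll\mu_u$. For small $\varepsilon>0$, write $\mu_u=\varepsilon\nu+(1-\varepsilon)\nu_\varepsilon$, and let $V$ be the label of this mixture. Splitting $\mu_u$ cannot lower the objective. Hence, under $\mu_u$,
$$
I(X;V)\le C\sum_i\big[I(X;V)-I(X_{-i};V)\big].
$$
Since $\mathrm{KL}(\nu_\varepsilon\|\mu_u)=O(\varepsilon^2)$, we have $I(X;V)=\varepsilon\,\mathrm{KL}(\nu\|\mu_u)+O(\varepsilon^2)$. The same expansion holds for the marginals on $X_{-i}$. Divide by $\varepsilon$ and let $\varepsilon\to0$. By the chain rule for divergence, the limiting inequality is $\mathrm{AT}(C)$ for $\mu_u$. ∎

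We need two further standard estimates.

**Lemma A.2 (Random erasure).** *Let $X=(X_i)_i$, $V$, and $G$ be finite random variables. Independently of them, draw $\theta$ uniformly from $[0,\rho]$, and form a set $R$ by deleting each index independently with probability $\theta$. Then*
$$
\mathbb E_R\sum_{i\in R}I(X_i;V\mid X_{R\setminus i},G)\le\frac1\rho\,I(X;V\mid G).
$$

*Proof.* The polynomial $\phi(\theta)=\mathbb E[I(X_R;V\mid G)\mid\theta]$ satisfies
$$
-\phi'(\theta)=\sum_i\mathbb E\big[I(X_i;V\mid X_{R\setminus i},G)\,\big|\,\theta\big].
$$
Restricting the sum to $i\in R$ only decreases it. Average over $\theta$, and use $\phi(0)-\phi(\rho)\le I(X;V\mid G)$. ∎

**Lemma A.3 (Soft covering).** *Let $(X,U)$ be finite, and let $U_1,\dots,U_N$ be independent copies of $U$. For every $\lambda>0$,*
$$
\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_aP_{X\mid U=U_a},\,P_X\Big)\le\frac{I(X;U)+1}\lambda+\frac12\sqrt{\frac{e^\lambda}N}.
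$$

*Proof.* Let $\xi(x,u)=P(x\mid u)/P(x)$. The distance equals $\frac12\mathbb E_{x\sim P_X}\big|\frac1N\sum_a\xi(x,U_a)-1\big|$. Split $\xi$ according to whether it exceeds $e^\lambda$, and center each part at its mean over $u$.

The lower part has variance at most $e^\lambda$ for each $x$, and contributes at most $\frac12\sqrt{e^\lambda/N}$. The upper part contributes at most $\mathbb P[\log\xi(X,U)>\lambda]$, computed under the joint law. The variable $\log\xi(X,U)$ has mean $I(X;U)$, and its negative part has mean at most $1/e$ because $t\log(1/t)\le1/e$. Markov's inequality completes the proof. ∎

### A.3 The size of the notes

We fix a deterministic rule for choosing the decompositions in Algorithm 1. Given the shift, the joint law of the text and the notes of resolution greater than $j$ then does not depend on the erasures at resolution $j$.

The construction has three further properties.

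- **(P1)** The notes in the subtree of $J$ are generated from $W_J$ alone. Disjoint subtrees use independent randomness.
- **(P2)** The resolution-$j$ notes in the subtree of $J$ are generated from $(Y_J^j,S_J^{j+1})$ and fresh randomness.
- **(P3)** Let $\mathcal G$ be a collection of notes that contains $G_J^j$, and contains neither $U_J^j$ nor any note generated, directly or indirectly, from $U_J^j$. Then $I(W_{1:T};U_J^j\mid\mathcal G)\le s_J^j$.

The first two are immediate. The third holds because $H(U_J^j\mid\mathcal G)\le H(U_J^j\mid G_J^j)$, while $H(U_J^j\mid W_{1:T},\mathcal G)=H(U_J^j\mid Y_J^j,G_J^j)$.

Let $A_J^j$ denote the notes at $J$ itself of resolution greater than $j$. Throughout, $K$ ranges over the children of $J$. No note is generated from a note at a strict ancestor. We may therefore apply (P3) to the notes in $A_J^j$ in decreasing order of resolution, obtaining
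$$
I\big(W_J;A_J^j\mid(S_K^a)_K\big)\le\sum_{j'>j}s_J^{j'}\qquad\text{for }a\in\{j,j+1\}. \tag{4}
$$

*Proof (of Lemma 4.6).* Fix a note $U=U_J^j$, with $J$ at level $\ell$. Abbreviate
$$
Y_K=Y_K^j,\quad Y=(Y_K)_K,\quad S_K=S_K^j,\quad S=(S_K)_K,\quad A=A_J^j,\quad s=s_J^j.
$$
Then $G_J^j=(S,A)$. Write $X_i$ for the content of the level-$j$ node $i$. All sums over $i$ below range over unerased nodes. Let $C'=(1+1/r)^{\ell-j-1}$ and $C=(1+1/r)C'$, so that $C\le e$.

Each conditional law of $Y_K$ given $S_K$ satisfies $\mathrm{AT}(C')$. If $\ell=j+1$, this is because $Y_K$ has at most one coordinate. Otherwise it follows from the choice of $U_K^j$. By Lemma 4.4(a), the product $\pi$ of these laws satisfies $\mathrm{AT}(C')$.

Let $\nu$ be the law of $Y$ given $(S,A,U)$. Then $\nu\ll\pi$. Averaging over the notes,
$$
\mathbb E\,\mathrm{KL}(\nu\|\pi)=\sum_KH(Y_K\mid S_K)-H(Y\mid S,A,U)\ge s.
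$$
Applying $\mathrm{AT}(C')$ and then the chain rule gives
$$
s\le C'\sum_K\sum_{i\subseteq K}\big[H(X_i\mid Y_{K,-i},S_K)-H(X_i\mid Y_{-i},S,A,U)\big]=C'(\alpha+\beta+\zeta),
$$
where
$$
\alpha=\sum_K\sum_{i\subseteq K}I\big(X_i;(Y_{K'},S_{K'})_{K'\ne K}\mid Y_{K,-i},S_K\big),
$$
$$
\beta=\sum_iI(X_i;A\mid Y_{-i},S),\qquad
\zeta=\sum_iI(X_i;U\mid Y_{-i},S,A).
$$
Lemma 4.5 gives $\zeta\le s/C$. Since $C'/C=r/(r+1)$, rearranging yields
$$
s\le(r+1)C'(\alpha+\beta)\le er(\alpha+\beta). \tag{5}
$$

*Bounding $\alpha$.* Write $S_K=(S_K^{j+1},V_K)$, where $V_K$ consists of the resolution-$j$ notes in the subtree of $K$. By (P1), the summand of $\alpha$ indexed by $(K,i)$ is at most
$$
\begin{aligned}
I(X_i;W_{J\setminus K}\mid Y_{K,-i},S_K^{j+1},V_K)
&\le I(X_i,V_K;W_{J\setminus K}\mid Y_{K,-i},S_K^{j+1})\\
&=I(X_i;W_{J\setminus K}\mid Y_{K,-i},S_K^{j+1}).
\end{aligned}
$$
The equality uses (P2). In the last expression, the resolution-$j$ erasures enter only through $Y_{K,-i}$. So Lemma A.2 applies, and averaging over these erasures gives
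$$
\mathbb E\,\alpha\le\frac1\rho\sum_KI(W_K;W_{J\setminus K}\mid S_K^{j+1})\le\frac{x_J}\rho.
$$
The final step holds because $S_K^{j+1}$ is generated from $W_K$ alone.

*Bounding $\beta$.* Let $S'=(S_K^{j+1})_K$. By (P2), the notes $(V_K)_K$ are independent of $A$ given $(Y,S')$. The same calculation therefore gives
$$
I(X_i;A\mid Y_{-i},S)\le I(X_i;A\mid Y_{-i},S').
$$
Averaging over the resolution-$j$ erasures, Lemma A.2 and (4) give
$$
\mathbb E\,\beta\le\frac1\rho\,I(W_J;A\mid S')\le\frac1\rho\sum_{j'>j}s_J^{j'}.
$$

Substitute both bounds into (5), and average over the remaining erasures:
$$
\mathbb E\,s_J^j\le\frac{er}\rho\Big(x_J+\sum_{j'>j}\mathbb E\,s_J^{j'}\Big).
$$
Each additional note thus multiplies the quantity in parentheses by at most $1+er/\rho$. A node has at most $r$ notes, which proves the lemma. ∎

### A.4 The generator

*Proof (of Theorem 4.3).* Use the parameters in (2), together with
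$$
\lambda=\frac{2r\Lambda g^{r+3}F(T/F(T))+1}\rho,\qquad N=\lceil e^\lambda/\rho^2\rceil.
$$
Let $\mathcal P_\ell$ be the set of level-$\ell$ nodes. They partition the document, and each has length at most $g^\ell$.

**Dependence at one level.** If $V,V',V''$ are consecutive passages, then
$$
I(V';V,V'')\le I(V;V',V'')+I(V,V';V'').
$$
So for $J\in\mathcal P_\ell$ we have $x_J\le2\sum_c\kappa_c(g^\ell)$, where $c$ ranges over the cuts between children of $J$. Each position is a level-$(\ell-1)$ cut with probability $g^{-(\ell-1)}$. By (1), for $1\le\ell\le h+1$,
$$
\mathbb E_\sigma\sum_{J\in\mathcal P_\ell}x_J\le\frac{2T\min\{F(g^\ell),F(T)\}}{g^{\ell-1}}. \tag{6}
$$

**Error recursion.** Fix the shift and erasures. Let $P_J(z)$ be the true law of $W_J$ given plan $z$, and let $Q_J(z)$ be the output law of Generate$(J,z)$. Define
$$
\Delta_J=\mathbb E\,d\big(Q_J(z),P_J(z)\big),
$$
where the expectation is over the codebooks and an independent $z$ drawn from the true law of the plan. At level $r$, we have $\Delta_J=0$.

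Now let $J$ have level $\ell>r$, and put $j=\ell-r-1$. The plan of $J$ is $S_J^{j+1}$, and the plans of its children are $S_K^j$. Moreover, $S_J^j=(S,A_J^j)$ with $S=(S_K^j)_K$.

We pass from $Q_J(z)$ to $P_J(z)$ in three steps.

1. For each codebook entry, replace $\bigotimes_KQ_K(z_K)$ by $\bigotimes_KP_K(z_K)$.
2. Replace this product by the true law of $W_J$ given the entry.
3. Replace the resulting average over the $N$ entries by $P_J(z)$.

Each entry marginally has the true law of $S_J^j$, and is independent of the codebooks below $J$. Convexity and subadditivity of $d$ therefore give
$$
\Delta_J\le\sum_K\Delta_K+\mathrm{split}_J+\mathrm{cover}_J. \tag{7}
$$
Here $\mathrm{cover}_J$ is the expected distance in the third step, and
$$
\mathrm{split}_J=\mathbb E\,d\Big(\Pr(W_J\mid S_J^j),\ \bigotimes_K\Pr(W_K\mid S_K^j)\Big).
$$

**Splitting error.** The expected KL divergence between the two laws in the last display is
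$$
D_J=\Big[\sum_KH(W_K\mid S_K^j)-H(W_J\mid S)\Big]+I(W_J;A_J^j\mid S).
$$
By (P1), $I(W_J;S)\le\sum_KI(W_K;S_K^j)$. The bracket is therefore at most $\sum_KH(W_K)-H(W_J)$, which is at most $x_J$ by the chain rule. By (4) and Lemma 4.6, the average of $D_J$ over the erasures is at most $\Lambda x_J$.

The children have level $j+r$. So the marginal of the product law on the unerased level-$j$ blocks satisfies $\mathrm{AT}(e)$. Couple these blocks using Lemma 4.4(b), extend the coupling to all of $J$, and count every erased word as a mismatch. The squared block lengths sum to at most $g^j|J|$, so
$$
\mathrm{split}_J\le\#\{\text{words of }J\text{ erased at resolution }j\}+\sqrt{\tfrac e2\,g^j|J|\,D_J}.
$$
Sum over $\mathcal P_\ell$, and average over the shift and erasures. Cauchy–Schwarz, (6), and the choice of $g$ give
$$
\mathbb E\sum_{J\in\mathcal P_\ell}\mathrm{split}_J\le\frac{\rho T}2+T\sqrt{\frac{e\Lambda F(T)}{g^r}}\le\frac32\rho T. \tag{8}
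$$

**Covering error.** Let $\iota_J=I(W_J;S_J^j\mid S_J^{j+1})$. Apply Lemma A.3 conditionally on the plan of $J$, and use $d\le|J|\cdot\mathrm{TV}$:
$$
\mathrm{cover}_J\le|J|\Big(\frac{\iota_J+1}\lambda+\frac\rho2\Big).
$$
Expand $\iota_J$ by the chain rule, in the order in which the resolution-$j$ notes were written. By (P3), $\iota_J\le\sum_{J'}s_{J'}^j$, where $J'$ ranges over the descendants of $J$ at levels $j+1,\dots,j+r$. Lemma 4.6, (6), and the monotonicity of $F(n)/n$ give
$$
\mathbb E\sum_{J\in\mathcal P_\ell}|J|\,\iota_J\le g^{j+r+1}\sum_{a=j+1}^{j+r}\frac{2\Lambda T\,F(g^a)}{g^{a-1}}\le2r\Lambda T\,g^{r+1}F(g^{j+1}).
$$
Since $j\le h-r$, $g^{h-1}<T$, and $g^r\ge F(T)$, we have $g^{j+1}\le g^2T/F(T)$. Hence $F(g^{j+1})\le g^2F(T/F(T))$. By the choice of $\lambda$,
$$
\mathbb E\sum_{J\in\mathcal P_\ell}\mathrm{cover}_J\le\frac32\rho T. \tag{9}
$$

**Total error and state.** There are $h+1-r\le\lceil\log_2T\rceil$ levels above level $r$. Combining (7), (8), and (9),
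$$
\mathbb E\,\Delta_{\mathrm{root}}\le3\rho T\lceil\log_2T\rceil=\delta T.
$$
The plan of the root is empty, so its true law is $\Pr$. Some fixed choice of shift, erasures, and codebooks therefore gives a $\delta$-faithful generator.

This generator stores one codebook index for each strict ancestor of the current level-$r$ node, together with the text sampled for that node. The position determines the ancestors, and the indices determine their plans. Thus
$$
B\le h\log_2N+g^r\log_2M.
$$
Finally, $\log N\le\lambda+\log(2/\rho^2)$, and (2) gives
$$
g^{r+3}\le2^{r+3}\big(e\Lambda F(T)/\rho^2\big)^{1+3/r}\le\left(\frac{2r\log_2T}\delta\right)^{O(r)}F(T)^{1+3/r}.
$$
Substitution proves the stated bound. The same estimate covers the case $h\le r$, where storing the document takes at most $g^r\log_2M$ bits. ∎

## B Proofs for Section 5

*Proof (of Lemma 5.1).* Let $L=\lceil B/\delta\rceil$. Run the generator, and divide its output into consecutive segments of length $L$. In each complete segment, overwrite the first $B$ words with a binary encoding of the state at the *end* of that segment. This changes at most $B\lfloor T/L\rfloor\le\delta T$ words, so the resulting distribution is $2\delta$-faithful.

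Given the state at a segment boundary, the modified text after the boundary is independent of the modified text before it. This state is written in the segment that ends at the boundary. Hence the conditional law of each word, given all earlier words, depends only on its position, the preceding segment, and the prefix of the current segment. These words lie in a window of length $2L$.

For the converse, take the last $w$ words as the state. ∎

*Proof (of Corollary 5.2).* For the upper bound, take $F(n)=\max\{1,An^{1-\gamma}/(1-\gamma)\}$, which dominates $E(n)$. Then
$$
F(T)\,F(T/F(T))=O\big(T^{1-\gamma}\cdot T^{\gamma(1-\gamma)}\big)=O\big(T^{1-\gamma^2}\big).
$$
For each fixed $r$, Theorem 4.3 gives a $(\delta/2)$-faithful generator with at most $T^{1-\gamma^2+3/r+o(1)}$ bits. Since $r$ is arbitrary, the upper bound follows.

For the lower bound, apply Theorem 4.2 with $F(n)=\max\{1,n^{1-\gamma}\}$ and $T$ large. The resulting language needs at least $T^{1-\gamma^2}/256$ bits. Since $I_\tau$ is nonincreasing, it satisfies
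$$
I_\tau\le\frac{E(\tau+1)}{\tau+1}\le806(\tau+1)^{-\gamma}.
$$
A larger output vocabulary does not help, since mapping every extra symbol to $0$ cannot increase the number of mismatches. Lemma 5.1 transfers both bounds to windows. ∎

*Proof (of Corollary 5.3).* For the upper bound, apply Theorem 4.3 with $F\equiv E_0$, error $\delta/2$, and $r=\lceil3/\eta\rceil$.

For the lower bound, apply Theorem 4.2 with $F(n)=\min\{\max\{n,1\},E_0/806\}$. The resulting language has $\sum_\tau I_\tau\le E_0$, and
$$
F(T)\,F(T/F(T))=\min\{(E_0/806)^2,\,T\}.
$$
Lemma 5.1 again transfers both bounds to windows. ∎
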